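# When Is 1 − 1/e Tight for Conic Batch Selection? A Sharp Energy Threshold for Greedy and the Optimal Order of Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic facility location chooses $k$ gradients from a batch so that their rays capture as much as possible of the batch energy $E$. Tang et al. (2026) introduced it for LLM fine-tuning and certified greedy selection with the generic factor $1-1/e$. We determine how far this certificate can be improved on batches whose optimum captures at least a fraction $\phi$ of the energy. For greedy there is a sharp threshold: its worst-case ratio equals $1-1/e$ if and only if $\phi\le e/(2e-1)\approx0.613$. Other algorithms do better for every $\phi>0$. We give a randomized polynomial-time selector with expected ratio $1-1/e+\Omega(\phi)$, in any dimension and at any selection ratio. We also prove that achieving $1-1/e+C\phi$ is NP-hard for an absolute constant $C$, even for $0/1$ gradients. Unless $\mathrm{NP}=\mathrm{RP}$, the optimal randomized polynomial-time ratio is therefore $1-1/e+\Theta(\phi)$. The constants hidden in $\Theta$ are not optimized.

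## 1 Introduction

An online batch selector receives $b$ per-example gradients and keeps $k$ of them. The PRISM selector of Tang et al. (2026) scores a subset $S$ by the energy $F(S)$ retained when every gradient is projected onto its best selected ray. The lost energy $c(S)=E-F(S)$ controls both their gradient-matching bound and the floor in their convergence bound. Their Proposition 1 compares the greedy set $S_G$ with an optimal set $S^\star$:

$$
c(S_G)\le \frac1e\,E+\Big(1-\frac1e\Big)c(S^\star). \tag{1}
$$

The proof of (1) uses only that $F$ is normalized, monotone and submodular. Conic instances have two further properties. Their similarities come from a positive semidefinite Gram matrix, and every gradient that needs a representative can also serve as one. If a ray represents many gradients well, those gradients are correlated and partly represent one another. The classical tight examples and hardness results do not account for this.

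We show that the benefit of this structure is governed by $F(S^\star)/E$, and that it differs between greedy and the best efficient algorithm. Our contributions are:

- **A sharp threshold for greedy.** Bound (1) is asymptotically tight on batches with $F(S^\star)\ge\phi E$ exactly when $\phi\le e/(2e-1)$ (Theorem 1).
- **A selector that beats $1-1/e$.** A randomized polynomial-time algorithm lowers the right side of (1) by $\Omega\big(F(S^\star)^2/E\big)$ in expectation (Theorem 2).
- **A matching lower bound.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time selector improves the order of this correction (Theorem 3).

## 2 Related Work

**Greedy guarantees.** The factor $1-1/e$ is due to Cornuéjols et al. (1977) for facility location and to Nemhauser et al. (1978) for monotone submodular functions. It remains tight for greedy on bipartite vertex coverage (Badanidiyuru et al., 2012). Our tight example embeds the classical row-and-column instance behind such results. The new part is the proof that no tight conic instance uses asymptotically less energy.

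**Beating $1-1/e$.** Better ratios are known under bounded curvature (Conforti and Cornuéjols, 1984), but a conic objective has curvature one as soon as two gradients share a ray. Ageev and Sviridenko (2004) obtain $1-(1-1/d)^d$ for coverage when each element lies in at most $d$ sets. Conic instances have no such frequency bound.

The closest improvement that applies to PRISM is the ratio $1-(1-\rho)^{1/\rho}=1-1/e+\Theta(\rho)$ at $\rho=k/b$ (Filmus et al., 2025). That gain vanishes as $\rho\to0$. Since $F(S^\star)\ge\rho E$, Theorem 2 recovers its order for conic instances, with a worse constant, and keeps a constant gain as $\rho\to0$ whenever $F(S^\star)/E$ stays bounded below. Our algorithm borrows the mixing of an LP solution with a second distribution from Filmus et al., and clustered rounding from Chudak and Shmoys (2003).

**Hardness of coverage.** Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. Bhore et al. (2026) transfer this to boxes in high dimension. Cohen-Addad et al. (2022) prove $7/8$-hardness at frequency three, and densify and embed hypergraphs to obtain hard clustering instances. We need a rate, namely hardness $1-1/e+O(1/d)$ at frequency $d$. We derive it from Label Cover using the direct-sum method of Chan (2016).

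## 3 Preliminaries and Problem Formulation

**Conic facility location.** A batch consists of nonzero vectors $g_1,\dots,g_b$ with Gram matrix $K$, and a budget $1\le k\le b$. We absorb the preconditioner into the vectors and set PRISM's numerical stabilizer to zero. With $x_+=\max(x,0)$, put

$$
s_{ij}=\frac{(K_{ij})_+^2}{K_{jj}},\qquad F(S)=\sum_{i=1}^b\max_{j\in S}s_{ij},\qquad E=\operatorname{tr}K,
$$

and $F(\emptyset)=0$. Let $\mathrm{OPT}=F(S^\star)=\max_{|S|\le k}F(S)$. Greedy adds a candidate of largest marginal gain $k$ times. In algorithmic statements, $K$ is rational.

**Coverable batches.** For $0<\phi\le1$, a batch is *$\phi$-coverable* if $\mathrm{OPT}\ge\phi E$. Choosing the $k$ longest vectors shows that every batch is $(k/b)$-coverable. Let $\mathrm{Gr}(\phi)$ be the infimum of $F(S_G)/\mathrm{OPT}$ over all $\phi$-coverable batches and all ways of breaking ties. Throughout,

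$$
\alpha=1-\frac1e,\qquad \phi^\star=\frac1{1+\alpha}=\frac e{2e-1}.
$$

## 4 Method: Overlap-Aware Rounding

The selector solves a linear program and rounds it in four ways. If gradients that share one fractional representative tend to share many, correlated rounding avoids covering them twice. If they share few, positive semidefiniteness makes the gradients themselves useful additional representatives. Two simpler roundings handle uneven solutions.

### 4.1 The Fractional Solution

Solve

$$
V=\max\Big\{\sum_{i,j}s_{ij}x_{ij}:\ \sum_jx_{ij}=1\ \ \forall i,\quad 0\le x_{ij}\le y_j,\quad \sum_jy_j=k\Big\}.
$$

Then $\mathrm{OPT}\le V\le E$. Divide $\Omega=[0,k)$ into intervals of lengths $y_j$, and let $j(x)$ be the label of the interval containing $x$. Let $N_i\subseteq\Omega$ consist of a subinterval of length $x_{ij}$ from each interval $j$, so that $|N_i|=1$. Define

$$
v_i=\sum_js_{ij}x_{ij},\qquad \pi_i=\frac{kv_i}V,\qquad \psi=\frac VE,\qquad \beta=\frac{\psi}{2\cdot10^6},
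$$

$$
A_i=\{x\in N_i:s_{i,j(x)}>v_i/2\},\qquad I=\{i:\ v_i\ge\psi K_{ii}/4,\ \ |A_i|\ge1/2\},
$$

$$
\ell=\sum_{i\in I}\pi_i\mathbf 1_{A_i},\qquad H=\{x:\ell(x)>100\},\qquad B_i=A_i\setminus H.
$$

### 4.2 Four Roundings

To *sample from* a measure means to make $k$ independent draws from its normalization. Drawing $x\in\Omega$ selects candidate $j(x)$.

**Algorithm 1.** Return the best of the following four sets.

1. Sample from the Lebesgue measure $dx$ on $\Omega$.
2. Sample from $0.99(1+\mathbf 1_H)\,dx$.
3. Sample from $(1-\beta)\,dx$ plus an atom of mass $\beta\pi_i$ at each candidate $i$.
4. Independently mark each $j\in I$ having $B_j\ne\emptyset$ with probability $\pi_j/400$. The *bundle* of a marked $j$ consists of the points of $B_j$ lying in no other marked $B_{j'}$. Rearrange $\Omega$, preserving measure, so that each bundle is an interval. Independently draw one uniform point from each of the $k$ unit intervals.

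If $B_j\neq\emptyset$, then $\pi_j\le100$, so the marking probabilities are valid. All sets involved are unions of polynomially many intervals, and the algorithm runs in polynomial time.

## 5 Theoretical Analysis

We state the results here and prove them in Appendices A and B. The first says that greedy can be nearly tight only on batches with much spare energy.

**Proposition 1 (Energy of nearly tight batches).** *There is an absolute constant $C$ such that, if $F(S_G)\le(\alpha+\varepsilon)\mathrm{OPT}$ with $0<\varepsilon\le1$, then*

$$
E\ge(1+\alpha-C\varepsilon^{1/9})\,\mathrm{OPT}\qquad\text{and}\qquad k/b\le C\varepsilon^{1/3}.
$$

**Theorem 1 (Threshold for greedy).** *If $\phi\le\phi^\star$, then $\mathrm{Gr}(\phi)=\alpha$. If $\phi>\phi^\star$, then $\mathrm{Gr}(\phi)\ge\alpha+c_0(\phi-\phi^\star)^9$ for an absolute constant $c_0>0$.*

**Significance of the threshold.** In a nearly tight run, most of the gain comes from rays that take small pieces of many optimal cells. The greedy cells and the optimal cells then span almost orthogonal subspaces of $\mathbb R^b$. The trace of $K$ must pay for both, so $E$ is at least about $\mathrm{OPT}+\alpha\,\mathrm{OPT}$.

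**Theorem 2 (Beating $1-1/e$).** *On every batch, the output $S$ of Algorithm 1 satisfies $\mathbb E F(S)\ge\alpha\,\mathrm{OPT}+10^{-11}\,\mathrm{OPT}^2/E$. Equivalently,*

$$
\mathbb E\,c(S)\le\frac1eE+\Big(1-\frac1e\Big)c(S^\star)-10^{-11}\frac{(E-c(S^\star))^2}{E}. \tag{2}
$$

The radial weights and the convergence bound of Tang et al. apply to any selected set, so (2) can replace (1) in their analysis.

**Theorem 3 (Matching hardness).** *Fix $\phi>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains expected value $(\alpha+2500\,\phi)\mathrm{OPT}$ on all $\phi$-coverable batches of $0/1$ vectors. For deterministic algorithms, $\mathrm P\ne\mathrm{NP}$ suffices.*

**Corollary 1 (Optimal ratio).** *Unless $\mathrm{NP}=\mathrm{RP}$, the best expected ratio of a polynomial-time algorithm on $\phi$-coverable batches is $1-1/e+\Theta(\phi)$.*

## 6 Tight Examples

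### 6.1 A Batch at the Threshold

Let $n$ be large, and put

$$
m=n-3,\qquad w_r=\frac1m\Big(1-\frac1m\Big)^{r-1},\qquad w_\infty=\Big(1-\frac1m\Big)^n .
$$

Then $w_r+\dots+w_n+w_\infty=mw_r$ and $w_1\le3w_n$. Take orthonormal vectors $e_0,o_1,\dots,o_n,h_1,\dots,h_n$. Let $k=n+1$, and let the batch be

$$
n^{1/4}e_0,\qquad \sqrt{w_r}\,(o_c+h_r),\qquad \sqrt{w_\infty}\,o_c,\qquad h_r/n\qquad(c,r\in[n]).
$$

Suppose that, apart from $e_0$, exactly the rays $h_1,\dots,h_{r-1}$ have been selected. The remaining marginal gains are:

| Ray | Marginal gain |
|---|---|
| $h_t$ with $t\ge r$ | $nw_t+n^{-2}$ |
| $o_c$ | $mw_r$ |
| $o_c+h_t$ with $t\ge r$ | $\frac12mw_r+(\frac n2+1)w_t+\frac12n^{-2}\le(n-\frac12)w_r+\frac12n^{-2}$ |
| $o_c+h_t$ with $t<r$ | $\frac12mw_r+w_t\le(\frac m2+3)w_r$ |

All are below $\sqrt n$, and $h_r$ has the strictly largest. Greedy therefore selects $e_0,h_1,\dots,h_n$ without ties. Comparing with $e_0,o_1,\dots,o_n$ and using $w_\infty=1/e+O(1/n)$ gives

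$$
F(S_G)=\alpha n+\sqrt n+O(1),\qquad \mathrm{OPT}\ge n+\sqrt n,\qquad E=(1+\alpha)n+\sqrt n+O(1).
$$

For large $n$ the batch is $\phi^\star$-coverable, and the greedy ratio tends to $\alpha$.

### 6.2 Greedy Always Needs an Additive Term

Take two unit vectors with inner product $\theta\in(0,1)$, a vector of length $\theta$ along their bisector, and $k=2$. The bisector captures $1+\theta$ from the unit vectors, whereas either unit vector captures $1+\theta^2$. Greedy takes the bisector first. As $\theta\to0$, we get $c(S^\star)/E\to0$ and $c(S_G)/E\to1/4$.

## 7 Conclusion

Both questions about the tightness of (1) are governed by the fraction of energy that $k$ rays can capture. Greedy stays at $1-1/e$ until this fraction exceeds $e/(2e-1)$. An efficient selector can gain an amount linear in the fraction, and no more unless $\mathrm{NP}=\mathrm{RP}$.

## Limitations

These are worst-case results about the selection objective, and we claim no gain in training quality. The constants in Theorems 2 and 3 are far apart, and Theorem 3 is informative only for small $\phi$. We do not claim that the exponent $9$ is optimal. The threshold examples and the hard instances have $b\gg k$; for greedy, Proposition 1 shows that this is necessary.

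## A Proofs for Section 5

Symbols introduced inside a proof are local to it.

### A.1 Proof of Proposition 1 and Theorem 1

Put $\eta=\varepsilon^{1/9}$. By enlarging $C$, we may assume that $\eta$ is below a small absolute constant. All $O(\cdot)$ constants are absolute. Scale the batch so that $\mathrm{OPT}=k$.

Let $S_r=\{j_1,\dots,j_r\}$ be the first $r$ greedy choices. Put $u_i(r)=\max_{j\in S_r}s_{ij}$, with $u_i(0)=0$, and $\gamma_r=F(S_{r+1})-F(S_r)$ for $0\le r<k$. The gains $\gamma_r$ are nonincreasing, and

$$
\sum_i(s_{ij}-u_i(r))_+\le\gamma_r\qquad\text{for every }j. \tag{3}
$$

Partition $[b]$ into the cells $C_1,\dots,C_k$ of $S^\star$, some possibly empty, and let $v_i=\max_{j\in S^\star}s_{ij}$. The residual $R_c(r)=\sum_{i\in C_c}(v_i-u_i(r))$ is at most $\gamma_r$ by (3). Its average over $c$ is $\bar R(r)=1-F(S_r)/k$. Define the slack $\sigma_r=\gamma_r-\bar R(r)\ge0$.

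**Step 1: checkpoints with small slack.** Unroll the recursion $\bar R(r+1)=(1-1/k)\bar R(r)-\sigma_r/k$. Using $(1-1/k)^{k-1}\ge1/e$ and $(1-1/k)^k\le e^{-1}(1-\frac1{3k})$, we obtain

$$
\frac1e-\varepsilon\le\bar R(k)\le\frac1e-\frac1{ek}\Big(\frac13+\sum_r\sigma_r\Big).
$$

Thus $k\ge1/(9\eta^9)$ and $\sum_r\sigma_r\le e\eta^9k$. At most $e\eta^4k$ times $r$ have $\sigma_r>\eta^5$.

Divide $\{0,\dots,k-1\}$ into consecutive blocks of length $\lceil3\eta^4k\rceil$. From each complete block choose a time with slack at most $\eta^5$. This gives $t_0<\dots<t_m$ with $m=O(\eta^{-4})$, where $t_0$, $k-t_m$ and all gaps $t_l-t_{l-1}$ are $O(\eta^4k)$. Since $\gamma_r\le1+\sigma_r$,

$$
\gamma_{t_0}\le2,\qquad F(S_{t_0})=O(\eta^4k),\qquad F(S_k)-F(S_{t_m})=O(\eta^4k). \tag{4}
$$

**Step 2: cells are covered gradually.** For $1\le l\le m$,

$$
\gamma_{t_{l-1}}-\gamma_{t_l}\le\eta^5+2(t_l-t_{l-1})/k\le\theta
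$$

for some $\theta=O(\eta^4)$. The gain of cell $c$ during the window $(t_{l-1},t_l]$ therefore satisfies

$$
R_c(t_{l-1})-R_c(t_l)\le\theta+\big(\gamma_{t_l}-R_c(t_l)\big).
$$

Call $(c,l)$ *heavy* if this gain exceeds $2\theta$. A heavy gain is at most $2(\gamma_{t_l}-R_c(t_l))$. Hence all heavy gains sum to at most $2k\sum_{l=1}^m\sigma_{t_l}=O(\eta k)$.

**Step 3: a second partition.** The increments $\Delta_{ir}=u_i(r)-u_i(r-1)$ sum to $F(S_G)\ge\alpha k$. Discard an increment if

- $r\notin(t_0,t_m]$;
- its cell and window form a heavy pair; or
- $0<\Delta_{ir}<\eta\,(u_i(r)-u_i(t_0))$.

In the last case $u_i(r)=s_{ij_r}$, so (3) and (4) bound the loss by $2\eta$ per step. The total discarded is $O(\eta k)$.

Let $D_r$ contain the indices $i$ whose last remaining positive increment occurs at step $r$. For $i\in D_r$, put $z_i=u_i(r)-u_i(t_0)$. Then $z_i\le s_{ij_r}$ and $z_i\le\Delta_{ir}/\eta$. Also $z_i$ is at least the sum of the remaining increments of $i$. Consequently,

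$$
\sum_iz_i\ge(\alpha-O(\eta))k,\qquad \sum_{i\in C_c\cap D_r}z_i\le\frac{2\theta}\eta=O(\eta^3). \tag{5}
$$

In particular, each $z_i$ is $O(\eta^3)$. This proves $k/b=O(\varepsilon^{1/3})$.

**Step 4: the trace pays for both partitions.** Put $V_c=\sum_{i\in C_c}v_i$ and $Z_r=\sum_{i\in D_r}z_i$. Keep only the cells with $V_c>0$ and the sets $D_r$ with $Z_r\ge\eta$. This loses at most $\eta k$ from $\sum_iz_i$. Define unit vectors in $\mathbb R^b$ by

$$
x_c(i)=\sqrt{v_i/V_c}\;\mathbf 1_{C_c}(i),\qquad y_r(i)=\sqrt{z_i/Z_r}\;\mathbf 1_{D_r}(i).
$$

The matrices $P=\sum_cx_cx_c^\top$ and $Q=\sum_ry_ry_r^\top$ are orthogonal projections with nonnegative entries.

Projecting $\sum_ix_c(i)g_i$ onto the optimal ray of $C_c$ gives $x_c^\top Kx_c\ge V_c$. Projecting $\sum_i y_r(i)g_i$ onto the ray of $g_{j_r}$ gives $y_r^\top Ky_r\ge Z_r$. Expanding $\operatorname{tr}\big(K(\mathrm{Id}-P-Q)^2\big)\ge0$ now yields

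$$
E\ge\operatorname{tr}KP+\operatorname{tr}KQ-2\operatorname{tr}KPQ\ge(1+\alpha-O(\eta))k-2\operatorname{tr}KPQ. \tag{6}
$$

By Cauchy–Schwarz and (5),

$$
\|PQ\|_{\mathrm F}^2=\sum_{c,r}\langle x_c,y_r\rangle^2\le\sum_{c,r}\frac{\sum_{C_c\cap D_r}v_i}{V_c}\cdot\frac{\sum_{C_c\cap D_r}z_i}{Z_r}=O(\eta^2k).
$$

Entrywise,

$$
K_{ij}\le\|g_j\|\sqrt{s_{ij}}\le\|g_j\|\sqrt{u_i(t_0)}+\|g_j\|\sqrt{(s_{ij}-u_i(t_0))_+}.
$$

The first matrix on the right is the outer product of vectors of norms $\sqrt{F(S_{t_0})}$ and $\sqrt E$. The second has Frobenius norm at most $\sqrt{2E}$ by (3) and (4). Since $PQ$ has nonnegative entries and operator norm at most one,

$$
\operatorname{tr}KPQ\le\sqrt{F(S_{t_0})E}+\sqrt{2E}\,\|PQ\|_{\mathrm F}=O(\eta\sqrt{kE}).
$$

If $E\ge2k$, the energy bound is immediate. Otherwise (6) gives $E\ge(1+\alpha-O(\eta))k$. This proves Proposition 1.

For Theorem 1, the case $\phi\le\phi^\star$ follows from (1) and Section 6.1. If $\phi>\phi^\star$ and a $\phi$-coverable batch has greedy ratio at most $\alpha+\varepsilon$, then Proposition 1 gives $C\varepsilon^{1/9}\ge1/\phi^\star-1/\phi\ge\phi-\phi^\star$. ∎

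### A.2 Proof of Theorem 2

We use the notation of Section 4. It suffices to find one rounding with expected value at least $\alpha V+10^{-11}\psi V$.

Sampling from a measure $\mu$ of mass at most $k$ misses a set of mass $t$ with probability at most $e^{-t}$. Its expected value is therefore at least

$$
\Phi(\mu)=\sum_i\int_0^\infty\big(1-e^{-\mu\{j:\,s_{ij}>\tau\}}\big)\,d\tau.
$$

The measures in roundings 1–3 have mass at most $k$, because $\int\ell\le k$ implies $|H|\le k/100$.

Let $m_i(\tau)\in[0,1]$ be the measure of the level set $\{x\in N_i:s_{i,j(x)}>\tau\}$. Then $\int_0^\infty m_i=v_i$, and the level set contains $A_i$ whenever $\tau\le v_i/2$. We repeatedly use

$$
1-e^{-m-n}\ge\alpha m+\frac\alpha e\,n\qquad(m,n\in[0,1]), \tag{7}
$$

which follows from $1-e^{-m-n}=(1-e^{-m})+e^{-m}(1-e^{-n})$ and concavity.

**Case 1: $\sum_{i:|A_i|<1/2}v_i\ge V/4$.** For such $i$, we have $m_i(\tau)\le1/2$ when $\tau\ge v_i/2$, and $\int_{v_i/2}^\infty m_i\ge v_i/2$. On $[0,1/2]$ we have $1-e^{-m}\ge(\alpha+0.15)m$. Rounding 1 thus achieves $\alpha V+0.15V/8$.

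Outside Case 1 we have $\sum_{i\in I}v_i\ge V/2$, because the indices with $v_i<\psi K_{ii}/4$ contribute at most $V/4$. Hence $\int\ell\ge k/4$.

**Case 2: $\int_H\ell\ge k/8$.** Apply (7) with $n=|A_i\cap H|$ for $i\in I$ and $\tau\le v_i/2$, and with $n=0$ otherwise. This gives

$$
\Phi\big((1+\mathbf 1_H)dx\big)\ge\alpha V+\frac{\alpha V}{2ek}\int_H\ell\ge\alpha V\Big(1+\frac1{16e}\Big).
$$

By concavity, rounding 2 achieves at least $0.99$ times this, which exceeds $1.01\,\alpha V$.

Assume now that neither case holds, so $\int_{\Omega\setminus H}\ell\ge k/8$. From here on, sums over $i,j$ range over $I$. Put $\omega_{ij}=|B_i\cap B_j|$ and

$$
\Lambda=\sum_{i,j}\pi_i\pi_j\omega_{ij}=\int_{\Omega\setminus H}\ell^2\ge\frac k{64},\qquad \Theta=\sum_{i,j}\pi_i\pi_j\omega_{ij}^2.
$$

**Case 3: $\Theta\le100\beta\Lambda$.** Let $\kappa_{ij}=K_{ij}/\sqrt{v_iv_j}$. For $x\in A_i$, the vector $g_i/\sqrt{v_i}$ has inner product at least $1/\sqrt2$ with the unit vector along $g_{j(x)}$. Therefore

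$$
\sum_{i,j}\pi_i\pi_j\omega_{ij}\kappa_{ij}=\int_{\Omega\setminus H}\Big\|\sum_i\pi_i\mathbf 1_{A_i}(x)\frac{g_i}{\sqrt{v_i}}\Big\|^2dx\ge\frac\Lambda2 .
$$

Set $a_{ij}=\min(\beta,\omega_{ij}/100)$. Summing over pairs with $\omega_{ij}>0$,

$$
\sum_{i,j}\pi_i\pi_j\frac{\omega_{ij}^2}{a_{ij}}\le\frac\Theta\beta+100\Lambda\le200\Lambda.
$$

Cauchy–Schwarz then gives

$$
\sum_{i,j}\pi_i\pi_ja_{ij}(\kappa_{ij})_+^2\ge\frac\Lambda{800}\ge\frac k{51200}. \tag{8}
$$

For $i\in I$, the atoms in rounding 3 give the set $\{j:s_{ij}>\tau\}$ mass at least $n_i(\tau)=\sum_j\pi_ja_{ij}\mathbf 1[s_{ij}>\tau]$. This satisfies $n_i(\tau)\le\frac1{100}\int_{B_i}\ell\le1$. Moreover, $s_{ij}=v_iv_j(\kappa_{ij})_+^2/K_{jj}\ge\psi v_i(\kappa_{ij})_+^2/4$. By (7) and (8), rounding 3 achieves at least

$$
\alpha(1-\beta)V+\frac\alpha e\sum_{i,j}\pi_ja_{ij}s_{ij}\ge\alpha(1-\beta)V+\frac{\alpha\psi V}{204800\,e}\ge\alpha V+\beta V.
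$$

**Case 4: $\Theta>100\beta\Lambda$.** Fix $x,x'\in B_j$. The marking probabilities of the other sets containing $x$ or $x'$ sum to at most $200/400$. So both points lie in the bundle of $j$ with probability at least $\pi_j/800$.

Let $J_1,\dots,J_k$ be the unit intervals after rearrangement, and put $Z_i=\sum_t|B_i\cap J_t|^2\le1$. A bundle has length at most one, so it is split among at most two unit intervals. Thus

$$
\mathbb EZ_i\ge\frac12\,\mathbb E\sum_{\text{bundles }D}|B_i\cap D|^2\ge\frac1{1600}\sum_j\pi_j\omega_{ij}^2.
$$

Given the marks, a level set $L$ is missed with probability

$$
\prod_t(1-|L\cap J_t|)\le\exp\Big(-|L|-\frac12\sum_t|L\cap J_t|^2\Big).
$$

For $i\in I$ and $\tau\le v_i/2$, this is at most $e^{-m_i(\tau)-Z_i/2}$. By (7), rounding 4 achieves at least

$$
\alpha V+\frac\alpha{4e}\sum_iv_i\,\mathbb EZ_i\ge\alpha V+\frac{\alpha V\Theta}{6400\,ek}\ge\alpha V+\frac{\alpha\beta V}{4096\,e}\ge\alpha V+10^{-11}\psi V.\qquad∎
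$$

## B Proof of Theorem 3

Fix a power of two $q\ge2$ and put $\varepsilon=1/(8q)$. Let $G$ be an $\mathbb F_2$-vector space of size $64q$. Let $\mathcal A$ be the set of linear maps $\mathbb F_2^n\to G$, where $n$ is a constant chosen in Section B.2. Call a tuple $(A_0,\dots,A_q)$ from $\mathcal A$ *regular* if $z\mapsto(A_jz,A_lz)$ is onto $G^2$ for all $j\ne l$.

We start from the following theorem.

**Label Cover (Arora et al., 1998; Raz, 1998).** *For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_{uv}:\Sigma'\to\Sigma$ on each edge $(u,v)$. Distinguish whether some labeling $L$ satisfies $\pi_{uv}(L(v))=L(u)$ on all edges (YES), or every labeling satisfies at most a $\delta$ fraction of them (NO).*

### B.1 A Decoupling Lemma

The next lemma adapts Chan (2016), whose hybrid argument builds on O'Donnell and Wright (2012). We include the proof because our test functions may have means that depend on the question.

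**Lemma 1.** *For small enough $\delta$, a Label Cover instance can be transformed in polynomial time into a uniform probability space $\Xi$ carrying a question $Q_A$ and a shift $a_A\in G$ for each $A\in\mathcal A$, with these properties.*

- *YES: There are $G$-valued functions $y_A$ such that, with probability at least $1-\varepsilon$, some $z\in\mathbb F_2^n$ satisfies $y_A(Q_A)-a_A=Az$ for all $A$.*
- *NO: For every regular tuple and all functions $\psi_j(Q,a)\in[0,1]$, with averages $\bar\psi_j(Q)$ over $a\in G$,*

$$
\Big|\mathbb E\prod_{j=0}^q\psi_j(Q_{A_j},a_{A_j})-\mathbb E\prod_{j=0}^q\bar\psi_j(Q_{A_j})\Big|\le\varepsilon.
$$

*Proof.* Put $\eta=\varepsilon/|\mathcal A|^2$. Run the following experiment independently for each $B\in\mathcal A$.

1. Choose a uniform edge $(u,v)$ and write $\pi=\pi_{uv}$.
2. Choose independent uniform $z_\sigma\in\mathbb F_2^n$ for $\sigma\in\Sigma$. Then choose independent uniform $z'_{\sigma'}\in z_{\pi(\sigma')}+\ker B$ for $\sigma'\in\Sigma'$.
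3. Form the strings $X_B=(Bz_\sigma)_\sigma$ and $X_A=(Az'_{\sigma'})_{\sigma'}$ for $A\ne B$.
4. Independently for each $A$, resample each entry of $X_A$ uniformly with probability $\eta$, and add one uniform shift $a_A^B\in G$ to all entries. Let $Q_A^B$ be the resulting string, together with $u$ if $A=B$ and with $v$ otherwise.

Set $Q_A=(Q_A^B)_B$ and $a_A=\sum_Ba_A^B$. There are constantly many experiments, so $\Xi$ has polynomial size.

*YES case.* Let $y_A$ read, in each string $Q_A^B$, the entry indexed by the label of its vertex, and add these entries. With probability at least $1-|\mathcal A|^2\eta$, none of the entries read was resampled. Then the sum over all experiments of $z'_{L(v)}$ is the required $z$.

*NO case.* Expand each $\psi_j(Q,\cdot)$ in the characters of $G$. It suffices to bound

$$
\Big|\mathbb E\prod_j\theta_j(Q_{A_j})\chi_j(a_{A_j})\Big| \tag{9}
$$

by $\varepsilon|G|^{-q-1}$ whenever $|\theta_j|\le1$ and some character, say $\chi_0$, is nontrivial.

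Condition on all experiments except $B=A_0$, and on the edge in that experiment. Write $X_j=X_{A_j}$ for the strings of step 3. Averaging over step 4 turns the expectation into $\mathbb E\prod_jf_j(X_j)$. Each $f_j$ is the $\eta$-noisy version of a $[-1,1]$-valued function. The function $f_0$ depends on the edge only through $u$, and the others only through $v$. Since $\chi_0$ is nontrivial, $f_0$ has mean zero.

The influence of a coordinate is the expected variance over that coordinate. Noise multiplies a degree-$s$ Fourier coefficient by $(1-\eta)^s$, and $s(1-\eta)^{2s}\le1/\eta$. So the influences of each $f_j$ sum to at most $1/\eta$.

Block $\sigma$ consists of $X_0(\sigma)$ and all $X_j(\sigma')$ with $j\ge1$ and $\pi(\sigma')=\sigma$. Different blocks are independent. Regularity gives $A_j(\ker A_0)=G$, so $X_0$ and any single $X_j$ are independent and uniform.

Replace the entries of $X_0$ one at a time by fresh uniform entries. The independence properties just stated persist, and the final expectation is zero. Let $\mathbb E_\sigma f_j$ be the uniform average of $f_j$ over its coordinates in block $\sigma$, and let $D_\sigma f_j=f_j-\mathbb E_\sigma f_j$. Replacing entry $\sigma$ subtracts

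$$
\sum_{J\subseteq[q]}\mathbb E\Big[D_\sigma f_0\prod_{j\in J}D_\sigma f_j\prod_{j\in[q]\setminus J}\mathbb E_\sigma f_j\Big]
$$

from the expectation. Terms with $|J|\le1$ vanish after conditioning on the other blocks. If $J$ contains two distinct indices $j,l$, then Cauchy–Schwarz and the independence of $X_0,X_j$ bound its term in absolute value by

$$
2^q\|D_\sigma f_0\|_2\|D_\sigma f_j\|_2\|D_\sigma f_l\|_2.
$$

Now $\|D_\sigma f_j\|_2^2$ is at most the sum of the influences of $f_j$ in block $\sigma$. By Cauchy–Schwarz again, the sum of the last display over $\sigma$ is at most $2^q\sqrt{W_j/\eta}$, where

$$
W_j=\sum_{\sigma'}\mathrm{Inf}_{\pi(\sigma')}(f_0)\,\mathrm{Inf}_{\sigma'}(f_j).
$$

Label the vertices independently, giving each label probability at least $\eta$ times its influence in $f_0$ (for $u$) or $f_j$ (for $v$). This satisfies an expected fraction at least $\eta^2\,\mathbb E_{uv}W_j$ of the edges, so $\mathbb E_{uv}W_j\le\delta/\eta^2$. Hence (9) is at most $4^q\eta^{-3/2}\sqrt\delta$, which suffices for small $\delta$. ∎

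### B.2 Coverage with Small Frequency

Put $d=64(q+1)$. For a vertex set $U$ in a hypergraph, let $\mathrm{cov}(U)$ be the fraction of hyperedges that it meets, counted with multiplicity.

**Lemma 2.** *One can construct in polynomial time a $d$-uniform hypergraph with positive vertex costs $w$, all multiples of $1/D$ for a polynomially bounded integer $D$, such that:*

- *YES: Some $U$ has $w(U)=1$ and $\mathrm{cov}(U)\ge1-\varepsilon$.*
- *NO: Every $U$ has $\mathrm{cov}(U)\le1-\frac2e+\frac1e\big(1+\frac{21}q\big)w(U)+2\varepsilon$.*

*Proof.* Let $\lambda_0,\dots,\lambda_q:\mathbb F_q^2\to\mathbb F_q$ be linear forms whose kernels are the $q+1$ lines through the origin. A random *frame* consists of

- a uniform $\mathbb F_2$-linear map $R:\mathbb F_2^n\to\mathbb F_q^2$;
- independent uniform $\mathbb F_2$-linear surjections $P_0,\dots,P_q:G\to\mathbb F_q$;
- maps $A_j\in\mathcal A$, chosen independently and uniformly subject to $P_jA_j=\lambda_jR$.

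All frames are equally likely. Each pair $(A_j,P_j)$ is uniform, as is each pair $(A_j,A_l)$ with $j\ne l$. Choose $n$ so large that $(A_0,\dots,A_q)$ is regular with probability at least $1-\varepsilon$.

The vertices are the triples $(A,Q,y)$, where $Q$ is a possible value of $Q_A$ and $y\in G$. Such a vertex costs $\Pr(Q_A=Q)/|\mathcal A|$, so we may take $D=|\mathcal A||\Xi|$. Each outcome in $\Xi$ and each regular frame give the hyperedge

$$
\{(A_j,Q_{A_j},y):\ 0\le j\le q,\ \ P_j(y-a_{A_j})=0\}.
$$

It has $d$ vertices because $|\ker P_j|=64$.

*YES case.* Take all vertices $(A,Q,y_A(Q))$, at total cost one. On the event of Lemma 1, $P_j(y_{A_j}(Q_{A_j})-a_{A_j})=\lambda_jRz$. This vanishes for some $j$.

*NO case.* For an outcome in $\Xi$, define

$$
U_A=\{y:(A,Q_A,y)\in U\},\qquad h(A,P)=\frac{|P(U_A)|}q,\qquad t=\mathbb E_A|U_A|.
$$

Then $\mathbb E_\Xi\,t=w(U)$. Apply Lemma 1 to each regular frame, with $\psi_j$ the indicator of $P_ja\notin P_j(U_{A_j})$. Passing from regular frames to all frames costs another $\varepsilon$, so

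$$
1-\mathrm{cov}(U)\ge\mathbb E_\Xi\,\mathbb E_{\mathrm{frame}}\prod_j\big(1-h(A_j,P_j)\big)-2\varepsilon.
$$

It remains to prove, for each fixed outcome, that

$$
\mathbb E_{\mathrm{frame}}\prod_j\big(1-h(A_j,P_j)\big)\ge\frac1e\Big(2-\Big(1+\frac{21}q\Big)t\Big). \tag{10}
$$

We may assume $t\le2$, since otherwise the right side is negative. Put $x(A)=|U_A|/q$ and $\zeta(A)=\min(x(A),1)$, so that $h\le\zeta\le x$. Let

$$
H_j=\mathbb E\big[h(A_j,P_j)\mid P_j,\,P_jA_j\big].
$$

The $A_j$ are independent given $R,P_0,\dots,P_q$, so the left side of (10) equals $\mathbb E\prod_j(1-H_j)$. We bound two moments of $H_j$.

*First moment.* Fix $A$ with $|U_A|\ge2$, and fix $y\in U_A$. Let $N$ count the other elements of $U_A$ in $y+\ker P$. A nonzero vector lies in $\ker P$ with probability $p=63/(64q-1)\ge1/(2q)$. Two distinct nonzero vectors both do so with probability $p\cdot62/(64q-2)\le p^2$.

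Thus $\mu=\mathbb EN\ge x/4$ and $\mathbb EN^2\le\mu+\mu^2$, which gives $\Pr(N>0)\ge\mu/(1+\mu)\ge\zeta/5$. The loss $|U_A|-|P(U_A)|$ is at least half the number of elements involved in a collision. Therefore $\mathbb E_Ph\le x-\zeta^2/10$.

If $|U_A|\le1$, then $h=x$ and $\zeta^2=x/q$. Combining the two cases,

$$
\mathbb EH_j\le\frac tq\Big(1+\frac1{10q}\Big)-\frac1{10}\mathbb E\zeta^2. \tag{11}
$$

*Second moment.* This step is a matrix form of the standard spectral bound for Grassmann graphs, which Khot et al. (2017) brought into hardness reductions. The characters of $\mathcal A$ are $A\mapsto(-1)^{\sum_l\xi_l(Ae_l)}$, for linear functionals $\xi_1,\dots,\xi_n$ on $G$. Conditional expectation given $(P,PA)$ preserves a character if all $\xi_l$ vanish on $\ker P$, and annihilates it otherwise. A nonzero functional vanishes on $\ker P$ with probability $(q-1)/(64q-1)\le1/64$. Since $0\le h\le\zeta$, Parseval's identity gives

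$$
\mathbb EH_j^2\le\mathbb E\big(\mathbb E[\zeta\mid P,PA]\big)^2\le\frac{t^2}{q^2}+\frac1{64}\mathbb E\zeta^2. \tag{12}
$$

Because $6/64<1/10$ and $t\le2$, (11) and (12) imply

$$
\sum_{j=0}^q\mathbb E(H_j+6H_j^2)\le t\Big(1+\frac1q\Big)\Big(1+\frac{13}q\Big)\le t\Big(1+\frac{21}q\Big).
$$

Finally, any numbers $H_j\in[0,1]$ satisfy

$$
\prod_j(1-H_j)\ge\frac1e\Big(2-\sum_j(H_j+6H_j^2)\Big).
$$

Indeed, the right side is negative if some $H_j>1/2$. Otherwise use $1-H_j\ge e^{-H_j-H_j^2}$ and $e^{-s}\ge(2-s)/e$. Taking expectations proves (10). ∎

### B.3 Embedding into a Batch of Gradients

Put $N=qDd^3$ and $k=ND$. Replace each vertex $v$ by $kw(v)\ge N$ copies. Let $Y$ be the random $d$-set obtained by choosing a uniform hyperedge and then, independently, a uniform copy of each of its vertices. Its distribution $(p_Y)$ has polynomial support.

In the YES case, some $k$ copies meet $Y$ with probability at least $1-\varepsilon$.

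In the NO case, fix any set of at most $k$ copies. Form $U$ by including each vertex independently, with probability equal to the fraction of its copies in the set. Then $\mathbb E\,w(U)\le1$, and the chosen copies meet $Y$ with probability

$$
\mathbb E\,\mathrm{cov}(U)\le\alpha+\frac{21}{eq}+2\varepsilon\le\alpha+\frac8q. \tag{13}
$$

**The batch.** Use one coordinate for each copy. Include every standard basis vector $e_c$ once, and every indicator vector $\mathbf 1_Y$ with multiplicity $\lceil Mp_Y\rceil$, where

$$
M=q\big(d\,|\mathrm{supp}\,p|+\#\text{copies}\big).
$$

The basis vectors and the rounding of multiplicities contribute at most $M/q$ to the energy, and hence to any value $F(S)$. In particular, $E\le(d+1)M$. The vector $\mathbf 1_Y$ has similarity $\mathbf 1[c\in Y]$ to the ray $e_c$, and similarity $|Y\cap Y'|^2/d$ to the ray $\mathbf 1_{Y'}$.

**YES case.** We have $\mathrm{OPT}\ge(1-\frac1{8q})M\ge E/(110q)$.

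**NO case.** Fix a selected set $S$. Two given copies both lie in $Y$ with probability at most $N^{-2}$. So $Y$ meets some selected $Y'$ in two or more points with probability at most $kd^2/N^2=1/(qd)$. This event contributes at most $M/q$ to $F(S)$.

Outside this event, the best similarity of $\mathbf 1_Y$ is $1$ if $Y$ contains a selected copy. Otherwise it is $1/d$ if $Y$ meets a selected $Y'$, and $0$ if not. Replace each selected $Y'$ by a uniformly random one of its $d$ elements. In all three cases, the similarity is at most the probability that the resulting set of copies meets $Y$. By (13), and adding the two error terms,

$$
\mathrm{OPT}\le(\alpha+10/q)M.
$$

**Choice of $q$.** The theorem is trivial for $\phi>1/220$, since the stated ratio then exceeds one. Otherwise choose a power of two $q\ge2$ with

$$
\frac1{220\phi}<q\le\frac1{110\phi}.
$$

The YES batches are then $\phi$-coverable, and $2500\phi>11/q$. Moreover,

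$$
\Big(\alpha+\frac{11}q\Big)\Big(1-\frac1{8q}\Big)>\alpha+\frac{10}q .
$$

Run an algorithm with the stated guarantee, stopping it at its polynomial time bound, and accept if it returns a set of at most $k$ candidates with value above $(\alpha+10/q)M$. It never accepts a NO instance. On a YES instance, a deterministic algorithm always accepts. A randomized one accepts with probability bounded below by a positive constant depending on $q$, because its value never exceeds $(d+1)M$. These give $\mathrm P=\mathrm{NP}$ and $\mathrm{NP}=\mathrm{RP}$, respectively. ∎
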